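# Relevance-Based Embeddings: Optimal Convergence Exponents via Greedy Support Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems often imitate an expensive relevance model by a dot product of query and item embeddings. Relevance-based embeddings compute these vectors from the model's scores on a few support elements. Shevkunov, Ploskonosov and Prokhorenkova proved that they can uniformly approximate every continuous relevance function, and left the rate open. We determine its exponent. If relevance has smoothness $s$ in a $p$-dimensional query and the item space is an arbitrary compact space, the worst-case error with $m$ support items is $m^{-s/p+o(1)}$. For $s\le1$, it has exact order $m^{-s/p}\ln m$. The upper bounds are attained by one greedy selection rule, and for every $s>1$ they improve polynomially on the bounds available from skeleton approximation and coordinate selection. Without smoothness, we find the exact worst-case error in terms of covering numbers. Finally, we show that the nonlinearity of the embeddings is essential: linear (CUR) embeddings converge when $s>p/2$, but can fail when $s<p/2$ and, for odd $p$, at the endpoint.

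## 1 Introduction

Search engines and recommender systems score an item $i\in I$ against a query $q\in Q$ with a relevance function $R(i,q)$. Accurate relevance models are too slow to be run on every item. Candidates are therefore retrieved with a dual encoder, which replaces $R(i,q)$ by the dot product of an item vector and a query vector.

These vectors can be built from the ranker itself. Yadav et al. (2022) score each query against $m$ fixed support items and recover the remaining scores linearly, using the CUR decomposition. Shevkunov et al. (2026) pass such score vectors through neural networks and call the result *relevance-based embeddings* (RBE). Their main result (Theorem 3.2 of that paper) says that RBE uniformly approximate any continuous $R$ on compact spaces. Its proof uses the Stone–Weierstrass theorem and gives no bound on $m$. Since $m$ is the number of ranker calls spent on embedding each query, we ask how the error depends on it.

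Suppose that $R$ has smoothness $s$ in a query $q\in[0,1]^p$. Two existing techniques apply. Skeleton approximation gives the error $O(m^{1/2-s/p})$, which is useless for $s\le p/2$. A recent girth argument of White and Zhang (2026) gives $O(m^{-\min(s,1)/p}\ln m)$, which gains nothing from smoothness beyond the Lipschitz condition.

Our main result is that the optimal error is $m^{-s/p+o(1)}$ for all $s>0$. Thus RBE reach the exponent of piecewise polynomial interpolation, although they never see the coordinates of the query. We also prove that a factor $(\ln m)^{\max(1,s/2)}$ must be lost, which settles the order completely for $s\le1$. For arbitrary continuous functions, we give a quantitative form of the universality theorem with the best possible constant.

We then ask whether the neural networks are needed. We locate the smoothness threshold for linear embeddings at $s=p/2$. In particular, for $p\ge3$ there is a Lipschitz ranker on which RBE converge, while every CUR approximation has error bounded away from zero.

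## 2 Related Work

**Skeleton approximation** in the maximum norm is usually compared with the best rank-$d$ error $a_d$. Schneider (2010) and Goreinov and Tyrtyshnikov (2011) obtain $(d+1)^2a_d$ from $d$ rows and columns. Osinsky and Zamarashkin (2018) obtain $4d\,a_d$ from $2d-1$ of each, and Ullrich (2026) replaces $a_d$ in these bounds by the smaller Hilbert numbers. If the rank is doubled, a factor $O(\sqrt d)$ can be extracted from these works. For one-sided approximation, this factor is due to Krieg et al. (2024). We use their result to obtain it on both sides at rank $d$, and show that no number of support elements improves its order.

Whether CUR approximations converge for every continuous function on $[0,1]^2$ is **Mazur's Problem 153** in the Scottish Book; see Temlyakov (2026) for its history. Grothendieck (1955) showed that it is equivalent to the approximation problem for Banach spaces, which Enflo (1973) solved negatively. Our counterexample follows the scheme of telescoping traces in Davie (1973, 1975). Davie's random construction has logarithmic losses and suffices for Hölder exponents below $1/2$. We use quadratic phases to reach the exponent $1/2$, which to our knowledge is new.

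**Coordinate selection** is the closest topic to our work. Bondy (1972) showed that $N-1$ coordinates suffice to distinguish $N$ distinct binary vectors. White and Zhang (2026) select coordinates for a finite subset of $\ell_\infty$ and bound their number by showing that a graph of witness pairs has large girth, much as for greedy spanners (Althöfer et al., 1993). The upper bound in our Theorem 3.4, and hence the upper bound for $s\le1$ in Theorem 3.3, is this argument applied to the cells of a partition. We claim no novelty for it. It needs $R$ to be nearly constant on each cell, so higher smoothness requires a different proof.

That proof borrows three devices from other fields: the triangular matrices of greedy reduced bases (DeVore et al., 2013), subgraphs maximizing a superlinear density (see, e.g., Tomon, 2024), and dimension bounds derived from mean value inequalities (Li, 1997).

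## 3 Convergence of Relevance-Based Embeddings

### 3.1 Preliminaries

Throughout, $I$ and $Q$ are nonempty compact spaces and $R:I\times Q\to\mathbb R$ is continuous. For finite sets $S_I\subset I$ and $S_Q\subset Q$, we write $R(S_I,q)$ and $R(i,S_Q)$ for the corresponding vectors of scores. An RBE approximation has the form
$$\tilde R(i,q)=\big\langle f_I(R(i,S_Q)),\,f_Q(R(S_I,q))\big\rangle. \tag{1}$$
Here $f_I$ and $f_Q$ are networks from a family that uniformly approximates continuous maps on compact sets, such as MLPs (Leshno et al., 1993). The *error* is $\sup_{i,q}|R(i,q)-\tilde R(i,q)|$. We use three infima of this error:

- $E_m(R)$ is taken over (1) with $|S_I|\le m$, any finite $S_Q$, and any embedding dimension.
- $E_m^*(R)$ is taken over (1) with $|S_I|,|S_Q|\le m$ and $f_I$ the identity. The dimension is then at most $m$, and $E_m\le E_m^*$.
- $a_d(R)$ is taken over all dual encoders $\tilde R=\langle u(i),v(q)\rangle$ with arbitrary maps $u,v$ into $\mathbb R^d$.

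Put $\rho(q,q')=\max_i|R(i,q)-R(i,q')|$. The map $q\mapsto R(\cdot,q)$ is continuous into $C(I)$, so $\rho$ is continuous and $Q$ is totally bounded under $\rho$. Let $\delta_N(R)$ be the infimum of $\delta$ such that $Q$ splits into at most $N$ cells of $\rho$-diameter at most $\delta$. Then $\delta_N(R)\to0$.

For $s>0$, let $r=\lceil s\rceil-1$. The $C^s$ norm of a function is the largest of the sup norms of its partial derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. The class $\mathcal H^{s,p}$ consists of all continuous $R$, with any compact $I$ and $Q=[0,1]^p$, such that $\|R(i,\cdot)\|_{C^s}\le1$ for every $i$. The letters $c,C$ denote positive constants depending at most on $s$ and $p$.

For large $m$, piecewise Lagrange interpolation of degree $r$ on a uniform grid gives a set $S_Q$ of at most $m$ nodes and a map $\ell$ such that every $R\in\mathcal H^{s,p}$ satisfies
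$$|R(i,q)-\langle R(i,S_Q),\ell(q)\rangle|\le Cm^{-s/p}. \tag{2}$$
Hence $a_m(R)\le Cm^{-s/p}$. This is not an RBE approximation, because $\ell$ uses the coordinates of $q$.

### 3.2 CUR Approximation

With linear $f_I$ and $f_Q$, formula (1) becomes $R(i,S_Q)^TU\,R(S_I,q)$. We call this a *CUR approximation*, whatever the matrix $U$. Our first result compares it with a dual encoder of the same dimension (see Appendix A.4 for the proof).

**Theorem 3.1.** *For every $d\ge1$ and $\varepsilon>a_d(R)$, there is a CUR approximation with $|S_I|,|S_Q|\le2d$, $\operatorname{rank}U\le d$, and error at most $(1+120\sqrt d)\,\varepsilon$.*

A single function shows that the order $\sqrt d$ is optimal, even with unlimited support sets (Appendix A.5).

**Theorem 3.2.** *For every $p\ge1$, there is a continuous $R$ on $[0,1]^p\times[0,1]^p$ such that:*

1. *every CUR approximation of $R$ has error at least $2$;*
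2. *$a_d(R)\le Cd^{-1/2}$ for all $d\ge1$;*
3. *$R$ has finite $C^s$ norm jointly in both variables for all $s<p/2$, and also for $s=p/2$ if $p$ is odd.*

By (2) and Theorem 3.1, CUR converges on $\mathcal H^{s,p}$ when $s>p/2$. A multiple of the function in Theorem 3.2 shows that this threshold cannot be lowered. For $p=1$, we conclude that Mazur's question has a positive answer for all $s$-Hölder functions if and only if $s>1/2$.

### 3.3 Relevance-Based Embeddings

Nonlinear embeddings have no such threshold. The following theorem is our main result (Appendix A.3).

**Theorem 3.3.** *Let $s>0$ and $p\ge1$. For all sufficiently large $m$,*
$$c\,m^{-s/p}(\ln m)^{\max(1,\,s/2)}\le\sup_{R\in\mathcal H^{s,p}}E_m(R)\le\sup_{R\in\mathcal H^{s,p}}E^*_m(R)\le
\begin{cases}C\,m^{-s/p}\ln m,& s\le1,\\[2pt] m^{-s/p}\,e^{C\sqrt{\ln m\,\ln\ln m}},& s>1.\end{cases}$$

The lower bound allows any number of support queries and any dimension. The upper bound needs only $m$ support queries and no network on the item side.

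For functions that are merely continuous, the worst case can be found exactly. For $m\ge N$, let $G(N,m)$ be the largest girth of a multigraph with $N$ vertices and $m+1$ edges. Loops and pairs of parallel edges count as cycles of lengths 1 and 2.

**Theorem 3.4.** *For every continuous $R$ and all $m\ge N\ge1$,*
$$E_m(R)\le\tfrac12\,G(N,m)\,\delta_N(R).$$
*For all such $m$ and $N$, equality holds for some $R$ on finite sets with $\delta_N(R)=1$.*

The proof is in Appendix A.2. Since $G(N,N^2)\le2$, we get $E_{N^2}(R)\le\delta_N(R)\to0$. This recovers the universality theorem of Shevkunov et al. under its original hypotheses, with an explicit number of support items.

### 3.4 Selecting Support Items

Support items are useful if queries that look alike on them also look alike on all other items. For a tolerance $\tau\ge0$, define
$$\Delta_\tau(S_I)=\max\{\rho(q,q'):\ \|R(S_I,q)-R(S_I,q')\|_\infty\le\tau\}.$$

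**Lemma 3.5.** *Fix a finite set $S_I$.*

*(a) The infimum of the error of (1) over $S_Q$, the dimension, and the networks equals $\Delta_0(S_I)/2$.*

*(b) Suppose that $|R(i,q)-\langle R(i,S_Q),\ell(q)\rangle|\le\varepsilon$ everywhere, for some finite $S_Q$ and some map $\ell$. With this $S_Q$ and $f_I$ the identity, the infimum of the error is at most $\Delta_0(S_I)+\varepsilon$.*

**Greedy approach.** At step $t$, choose $(i_t,q_t,q_t')$ to maximize $|R(i,q)-R(i,q')|$ subject to
$$|R(i_u,q)-R(i_u,q')|\le\tau\quad\text{for all }u<t. \tag{3}$$
In words, we find the two most different queries that are still confused and add the item that separates them best. The maximum exists by compactness, and we denote it by $\eta_t$. The sequence $\eta_t$ is nonincreasing. For $S_m=\{i_1,\dots,i_m\}$, we have $\Delta_0(S_m)\le\Delta_\tau(S_m)=\eta_{m+1}$.

The main step towards Theorem 3.3 is that this rule competes with any mixture of small dual encoders, without knowing the mixture (Appendix B).

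**Theorem 3.6.** *Let $Q$ be split into $N\ge3$ cells and let $\varepsilon,\gamma\in(0,1]$. Suppose there are a map $\varphi:Q\to[-1,1]^d$ and vectors $\pi_{i,v}\in[-1,1]^d$ such that*
$$|R(i,q)-\langle\pi_{i,v},\varphi(q)\rangle|\le\varepsilon\quad\text{for every item }i,\text{ cell }v,\text{ and }q\in v.$$
*Put*
$$\Lambda=1+d\ln(d/\varepsilon),\qquad J=\lceil2\gamma^{-1}\ln\ln N\rceil,\qquad k=\big\lceil(8\Lambda)^{1+1/\gamma}(4d)^{2J+3}\big\rceil.$$
*If $m\ge8k(\Lambda N)^{1+\gamma}$ and $0\le\tau\le\varepsilon$, the greedy set satisfies $\Delta_\tau(S_m)\le k^3\varepsilon$.*

For fixed $d$ and $\varepsilon\ge N^{-O(1)}$, this gives error $N^{o(1)}\varepsilon$ from $N^{1+o(1)}$ support items. Treating the mixture as one dual encoder of dimension $Nd$ and using Theorem 3.1 would give only $O(\sqrt{Nd})\,\varepsilon$.

### 3.5 Additional Practical Considerations

**Inexact scores.** The guarantees do not depend on infinitely precise scores. Store the support scores of a $\tau/4$-net of $(Q,\rho)$, and suppose the support scores of $q$ are observed with errors at most $\tau/4$. The stored query $q'$ whose scores are nearest in the maximum norm satisfies $\|R(S_m,q)-R(S_m,q')\|_\infty\le3\tau/4$. Hence $\rho(q,q')\le\Delta_\tau(S_m)$. We prove the upper bounds of Theorem 3.3 with $\tau=m^{-s/p}$.

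**Preprocessing.** The greedy rule uses the whole function $R$. Our bounds count ranker calls per query, and do not cover the cost of selecting the support items or training $f_Q$.

## 4 Conclusion & Future Research

We have found the optimal convergence exponent of relevance-based embeddings for every smoothness and dimension, and the exact order for $s\le1$. We have also identified the smoothness below which linear embeddings stop being universal.

**Limitations and directions for future research.** For $s>1$, the bounds in Theorem 3.3 differ by a factor $m^{o(1)}$, and we do not know whether the true loss is polylogarithmic. The behavior of CUR at $s=p/2$ for even $p$ is not settled here. Our results are theoretical, and the greedy rule has not been tested on data.

## References

- Althöfer, I., Das, G., Dobkin, D., Joseph, D., Soares, J. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 1993.
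- Bondy, J. A. Induced subsets. *J. Combin. Theory B* 12, 1972.
- Daubechies, I. Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41, 1988.
- Davie, A. M. The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5, 1973.
- Davie, A. M. The Banach approximation problem. *J. Approx. Theory* 13, 1975.
- DeVore, R., Petrova, G., Wojtaszczyk, P. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
- Enflo, P. A counterexample to the approximation problem in Banach spaces. *Acta Math.* 130, 1973.
- Goreinov, S. A., Tyrtyshnikov, E. E. Quasioptimality of skeleton approximation of a matrix in the Chebyshev norm. *Dokl. Math.* 83, 2011.
- Graham, S. W., Kolesnik, G. *Van der Corput's Method of Exponential Sums.* Cambridge University Press, 1991.
- Grothendieck, A. Produits tensoriels topologiques et espaces nucléaires. *Mem. Amer. Math. Soc.* 16, 1955.
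- Krieg, D., Pozharska, K., Ullrich, M., Ullrich, T. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.
- Leshno, M., Lin, V., Pinkus, A., Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- Li, P. Harmonic sections of polynomial growth. *Math. Res. Lett.* 4, 1997.
- Osinsky, A., Zamarashkin, N. Pseudo-skeleton approximations with better accuracy estimates. *Linear Algebra Appl.* 537, 2018.
- Schneider, J. Error estimates for two-dimensional cross approximation. *J. Approx. Theory* 162, 2010.
- Shevkunov, K., Ploskonosov, A., Prokhorenkova, L. Relevance-based embeddings: Lightweight candidate retrieval via heavy-ranker calls. arXiv:2607.03515, 2026.
- Temlyakov, V. Sampling recovery on classes defined by integral operators and sparse approximation with adaptive dictionaries. arXiv:2601.08561, 2026.
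- Tomon, I. Robust (rainbow) subdivisions and simplicial cycles. *Adv. Comb.*, 2024.
- Ullrich, M. Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098, 2026.
- White, N., Zhang, T. Approximate nearest neighbor in ultra-high dimensional $\ell_\infty$. arXiv:2609.09427, 2026.
- Yadav, N., Monath, N., Angell, R., Zaheer, M., McCallum, A. Efficient nearest neighbor search for cross-encoder models using matrix factorization. *EMNLP*, 2022.

## A Theoretical Analysis

### A.1 Proof of Lemma 3.5

Write $\Phi(q)=R(S_I,q)$ and $\Delta=\Delta_0(S_I)$. Queries with equal $\Phi$ receive equal predictions, so the error is at least $\Delta/2$.

Fix $\xi>0$. On the compact set of pairs with $\rho(q,q')\ge\Delta+\xi$, the distance $|\Phi(q)-\Phi(q')|$ is positive, hence at least some $\theta>0$. Cover $\Phi(Q)$ by finitely many open balls $O_a$ of radius $\theta/2$ with centers $\Phi(q^a)$. Let $(w_a)$ be a subordinate continuous partition of unity on $\Phi(Q)$. Each set $Q_a=\Phi^{-1}(O_a)$ has $\rho$-diameter at most $\Delta+\xi$.

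For (a), choose a finite $\xi$-net $S_a\subset Q_a$ and let $S_Q=\bigcup_aS_a$. Let the $a$-th coordinate of the item embedding be $\frac12(\max_{S_a}R(i,\cdot)+\min_{S_a}R(i,\cdot))$, and let $f_Q=(w_a)_a$. Whenever $w_a(\Phi(q))>0$, this coordinate is within $(\Delta+\xi)/2+\xi$ of $R(i,q)$. The same bound holds for the convex combination $\tilde R(i,q)$.

For (b), take $f_Q(y)=\sum_aw_a(y)\ell(q^a)$. The error is at most $\Delta+\xi+\varepsilon$.

All these maps are continuous on compact sets, so replacing them by networks adds an arbitrarily small error. Let $\xi\to0$. ∎

### A.2 Proof of Theorem 3.4

**Upper bound.** Split $Q$ into $N$ cells, possibly empty, of diameter at most $\delta$. For $t\le m+1$, join the cells containing $q_t$ and $q_t'$ by an edge. This multigraph has a cycle of length $l\le G(N,m)$. Let $t$ be its earliest edge.

Going from $q_t$ to $q_t'$ along the rest of the cycle takes $l$ moves inside cells and $l-1$ later edges. The function $R(i_t,\cdot)$ changes by at most $\delta$ in each move and, by (3), by at most $\tau$ along each later edge. Therefore
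$$\Delta_\tau(S_m)=\eta_{m+1}\le\eta_t\le G(N,m)(\delta+\tau). \tag{4}$$
Take $\tau=0$, let $\delta\downarrow\delta_N(R)$, and apply Lemma 3.5(a).

**Equality.** Take a multigraph with $N$ vertices, $m+1$ edges, and girth $G=G(N,m)$. The items are its edges $e$, and the queries are its half-edges $q_e,q_e'$. Link the two halves of each edge at cost 0, and any two half-edges at the same vertex at cost 1. Let $R(e,q)$ be the minimum of $G$ and the distance from $q_e$ to $q$ after the zero-cost link of $e$ is deleted. Grouping the queries by vertex shows that $\delta_N(R)\le1$. Also, $R(f,q_e)=R(f,q_e')$ for all $f\ne e$.

A simple path from $q_e$ to $q_e'$ avoiding the deleted link uses at least $G-1$ zero-cost links, by the definition of girth. No two of them are consecutive, and the path starts and ends with a link of cost 1. Hence $R(e,q_e')=G$, while $R(e,q_e)=0$. Any $m$ support items omit some $e$, so $E_m(R)\ge G/2$. The upper bound now forces $\delta_N(R)=1$ and equality. ∎

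### A.3 Proof of Theorem 3.3

For the upper bounds, set $\tau=m^{-s/p}$. By (2) and Lemma 3.5(b), it suffices to bound $\Delta_\tau(S_m)$. Split $Q$ into $N=L^p$ cubes of side $1/L$.

**Upper bound for $s\le1$.** Take $L=\lfloor(m/2)^{1/p}\rfloor$. The cubes have $\rho$-diameter at most $Cm^{-s/p}$. A multigraph with more than $2N$ edges has a subgraph of minimum degree at least 3, obtained by repeatedly deleting vertices of degree at most 2. Breadth-first search in this subgraph finds a cycle of length at most $2+2\log_2N$. Now apply (4).

**Upper bound for $s>1$.** Let $\varphi(q)$ list the $d=\binom{r+p}{p}$ monomials of degree at most $r$ in $q-x_v$, where $x_v$ is the center of the cube containing $q$. Let $\pi_{i,v}$ list the Taylor coefficients of $R(i,\cdot)$ at $x_v$. The approximation hypothesis of Theorem 3.6 holds with $\varepsilon=C_0L^{-s}$, where $C_0=C_0(s,p)\ge1$.

Put $\omega=\sqrt{\ln m\ln\ln m}$ and $\gamma=\omega/\ln m$. Whenever $3\le N\le m$ and $\varepsilon\le1$, we have $\tau\le\varepsilon$, $\Lambda\le C\ln m$, $J\le C\omega$, and $\ln k\le C\omega$. Thus $8k\Lambda^{1+\gamma}N^\gamma\le e^{C_1\omega}$, with $C_1=C_1(s,p)$. For large $m$, Theorem 3.6 therefore applies with $L=\lfloor(me^{-C_1\omega})^{1/p}\rfloor$. It gives
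$$\Delta_\tau(S_m)\le k^3C_0L^{-s}\le m^{-s/p}e^{C\omega}.$$

**Lower bound.** We construct $m+1$ pairs of queries and $m+1$ items, so that each item separates its own pair and no other.

*Step 1: random pairs.* Let $\kappa=\min(s,2)$, and fix $\lambda>0$ with $\int_{\mathbb R^p}e^{-\lambda|x|^\kappa}dx\le\frac12$. Set
$$n=2(m+1),\qquad L=(2n)^{1/p},\qquad T=\frac{\ln n}{4\lambda},\qquad w=T^{1/\kappa}.$$
Draw $2n$ independent uniform points in $[0,L]^p$, grouped in advance into $n$ pairs. They are almost surely distinct. Write $\bar a$ for the partner of a point $a$.

Fix a pair $e=\{z_0,\bar z_0\}$. A *chain* is a sequence $(a_1,\dots,a_l)$, $l\ge0$, of points from distinct pairs other than $e$, whose *cost* satisfies
$$\sum_{j=1}^l|a_j-z_{j-1}|^\kappa\le T,\qquad\text{where } z_j=\bar a_j\text{ for }j\ge1.$$
Its *tip* is $z_l$. Note that $|a_j-z_{j-1}|\le w$. We call $e$ *good* if both of the following hold:

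- (G1) The tips of distinct chains are more than $2w$ apart.
- (G2) The tip of each chain is more than $w$ away from the other $2l+1$ points of $e$ and of the pairs used by that chain.

*Step 2: most pairs are good.* Fix the labels of $l$ points from distinct pairs other than $e$, and condition on $z_0,\dots,z_l$. Each $a_j$ occurs in exactly one term of the cost, so the expectation of $e^{-\lambda\cdot\mathrm{cost}}$ is at most $(4n)^{-l}$. There are at most $(2n)^l$ choices of labels. By Markov's inequality, the expected number of chains of length $l$ is at most $2^{-l}e^{\lambda T}$. The tip does not occur in the cost. Integrating over it first shows that (G2) fails with probability at most
$$\sum_{l\ge0}2^{-l}e^{\lambda T}(2l+1)\frac{(2w)^p}{2n}=6e^{\lambda T}\frac{(2w)^p}{2n}.$$

If (G1) fails, choose two violating chains $(a_j)$ and $(b_j)$ of least total length. We claim that they use disjoint pairs after their longest common initial segment. Suppose that $j$ and $j'$ lie beyond that segment. If $a_j=b_{j'}$, the initial segments of lengths $j-1$ and $j'-1$ are distinct chains with tips within $2w$. If $a_j=\bar b_{j'}$, the same is true for the lengths $j-1$ and $j'$. Both cases contradict minimality.

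The two chains thus consist of a common stem and two branches, of lengths $l_0,l_1,l_2$, using distinct pairs and having total cost at most $2T$. As above, the expected number of such configurations is at most $2^{-l_0-l_1-l_2}e^{2\lambda T}$. At least one branch is nonempty, and its tip is independent of the cost and of the other tip. So (G1) fails with probability at most $8e^{2\lambda T}(4w)^p/(2n)$.

Since $e^{2\lambda T}=\sqrt n$, both probabilities tend to zero. For large $m$, some configuration of distinct points therefore has at least $n/2=m+1$ good pairs. Fix it.

*Step 3: the items.* Take a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For a good pair $e$, define
$$F_e(x)=\sum_{\text{chains}}\chi\left(\frac{\mathrm{cost}+|x-\mathrm{tip}|^\kappa}{T}\right).$$
The summands are supported in the closed balls of radius $w$ around the tips, which are disjoint by (G1). Thus $F_e(z_0)=1$, and $F_e(\bar z_0)=0$ by (G2).

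We claim that $F_e(a)=F_e(\bar a)$ for every other pair. We may assume $F_e(a)\ne0$. Then a unique chain, of cost $h$ and with tip $z$, satisfies $h+|a-z|^\kappa<T$.

- If $a=z$, then $\bar a$ is the last element of this chain. The chain obtained by deleting it gives $F_e(\bar a)=\chi(h/T)=F_e(a)$.
- If $a\ne z$, then by (G2) we may append $a$. The new chain has tip $\bar a$ and cost $h+|a-z|^\kappa$, so again $F_e(\bar a)=F_e(a)$.

*Step 4: smoothness.* The functions $y\mapsto\chi(t+|y|^\kappa)$, $t\in[0,1]$, have uniformly bounded $C^s$ norms on $\mathbb R^p$. Indeed, they vanish outside the unit ball, $|y|^2$ is smooth, and for $s<2$ the function $|y|^s$ is $C^s$ on bounded sets. A sum of functions with disjoint supports has at most twice the largest of their $C^s$ norms.

For large $m$ we have $w\le L$. By scaling,
$$R(e,q)=c\,(w/L)^sF_e(Lq)$$
belongs to $\mathcal H^{s,p}$ for a suitable $c$, where $I$ is the finite set of good pairs. Any $m$ support items omit a good pair, and its two queries then have identical support scores. Hence
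$$E_m(R)\ge\tfrac c2(w/L)^s\ge c'\,m^{-s/p}(\ln m)^{s/\kappa}.$$
Finally, $s/\kappa=\max(1,s/2)$. ∎

### A.4 Proof of Theorem 3.1

We use Theorem 2 of Krieg et al. (2024): for every $n$-dimensional space of bounded functions on a set, there are points $x_1,\dots,x_{2n}$ such that $\|f\|_\infty\le42(\sum_j|f(x_j)|^2)^{1/2}$ for all $f$ in the space.

Choose $R_0$ of rank $n\le d$ with $|R-R_0|\le\varepsilon$. If $n=0$, take $U=0$. Otherwise, apply the cited result to the spans of the functions $R_0(\cdot,q)$ and $R_0(i,\cdot)$. This gives probability measures $\mu$ on $S_I$ and $\nu$ on $S_Q$, with $|S_I|,|S_Q|\le2d$, such that on these spans the sup norm is at most $K=60\sqrt d$ times the $L_2$ norm.

By the singular value decomposition, $R_0(i,q)=\sum_{j\le n}\sigma_ju_j(i)v_j(q)$, where $\sigma_j>0$ and $(u_j)$, $(v_j)$ are orthonormal bases of these spans. The norm comparison gives $|u(i)|,|v(q)|\le K$. Define
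$$x_j(i)=\int R(i,\cdot)v_j\,d\nu=\sigma_ju_j(i)+\alpha_j(i),\qquad y_j(q)=\int R(\cdot,q)u_j\,d\mu=\sigma_jv_j(q)+\beta_j(q).$$
By Bessel's inequality, $|\alpha(i)|,|\beta(q)|\le\varepsilon$. Set $\lambda=\varepsilon/K$ and
$$\tilde R(i,q)=\sum_j\frac{\sigma_j}{\sigma_j^2+\lambda^2}\,x_j(i)\,y_j(q).$$
This is a CUR approximation with $\operatorname{rank}U\le d$. Expanding gives
$$\tilde R-R_0=\frac1\lambda\sum_j\frac{\sigma_j}{\sigma_j^2+\lambda^2}\begin{pmatrix}\lambda u_j&\alpha_j\end{pmatrix}\begin{pmatrix}-\lambda&\sigma_j\\\sigma_j&\lambda\end{pmatrix}\begin{pmatrix}\lambda v_j\\\beta_j\end{pmatrix}.$$
The $2\times2$ matrix has norm $(\sigma_j^2+\lambda^2)^{1/2}$. By the Cauchy–Schwarz inequality, $|\tilde R-R_0|\le(\lambda^2K^2+\varepsilon^2)/\lambda=2K\varepsilon$. Adding $|R-R_0|\le\varepsilon$ finishes the proof. ∎

### A.5 Proof of Theorem 3.2

Let $b=2^p$, $n_k=b^k$, and $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$. We use van der Corput's estimate (Graham and Kolesnik, 1991, Theorem 2.2): if $f$ is a real quadratic polynomial with leading coefficient $\theta\ne0$, then
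$$\Big|\sum_{x=0}^{n-1}\mathbf e(f(x))\Big|\le C\big(n|\theta|^{1/2}+|\theta|^{-1/2}\big). \tag{5}$$

**Step 1: unitary blocks.** For $k\ge0$ and $0\le a\le b$, define the $n_k\times n_k$ matrix
$$U_{k,a}(y,x)=n_k^{-1/2}\,\mathbf e\left(\frac{(b+1+a)x^2+xy}{n_k}\right),\qquad0\le x,y<n_k.$$
It is a Fourier matrix times a diagonal unitary matrix, hence unitary. The block matrix with blocks
$$(b+1)^{-1/2}\,\mathbf e\big(aj/(b+1)\big)\,U_{k,a},\qquad0\le a,j\le b,$$
is then also unitary. Let $M_k$ be its block column $j=0$, and let $P_k$ consist of its other $n_{k+1}$ columns, in their natural order. Thus $P_kP_k^*+M_kM_k^*=\mathrm{Id}$.

The matrix $Z_k=\mathrm{Id}-(b+1)M_kM_k^*$ has zero diagonal blocks and off-diagonal blocks $-U_{k,a}U_{k,a'}^*$. Each entry of the latter is $-n_k^{-1}$ times a sum (5) with $n=n_k$ and $\theta=(a-a')/n_k$.

Each entry of $P_kM_{k+1}^*$ is a combination, with coefficients $O(n_k^{-1})$, of $b$ sums (5) with $n=n_k$ and
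$$n_k\theta=(b+1+a)-(b+1+a')/b\in[1/2,\,2b+1].$$
So all entries of $Z_k$ and $P_kM_{k+1}^*$ are $O(n_k^{-1/2})$.

**Step 2: a nilpotent matrix with nonzero trace.** Regard $P_k$ and $M_k$ as maps into the $k$-th summand, or *level*, of $\bigoplus_{k\ge0}\mathbb C^{(b+1)n_k}$. They are isometries with mutually orthogonal ranges. Define the block tridiagonal matrix
$$A=\sum_{k\ge0}n_{k+1}^{-1}(P_k+M_{k+1})(P_k-M_{k+1})^*.$$
Since $(P_k-M_{k+1})^*(P_l+M_{l+1})=0$ for all $k,l$, we have $A^2=0$. The blocks of $A$ are
$$A_{00}=n_1^{-1}P_0P_0^*,\qquad A_{kk}=n_{k+1}^{-1}Z_k\ \ (k\ge1),\qquad A_{k,k+1}=-A_{k+1,k}^*=-n_{k+1}^{-1}P_kM_{k+1}^*.$$
Thus the entries in rows of level $k$ are $O(b^{-3k/2})$. The block $A_{00}$ has trace 1, and all other diagonal entries vanish.

Replace each entry $x+\sqrt{-1}\,y$ by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. We obtain a real matrix $(a_{uv})$ with square zero, trace 2, the same entry bounds, and $2(b+1)b^k$ indices at level $k$.

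**Step 3: the relevance function.** By Daubechies (1988), there is a compactly supported real $\psi_0\in C^{p+1}(\mathbb R)$ such that the functions $2^{j/2}\psi_0(2^jx-z)$, $j,z\in\mathbb Z$, are orthonormal. For its $p$-fold tensor power $\psi$, the functions $b^{j/2}\psi(2^jx-z)$, $j\in\mathbb Z$, $z\in\mathbb Z^p$, are orthonormal as well.

For a large enough constant $k_0$, we can assign to the indices $u$ of level $k$ such functions $\psi_u$, with $j=k+k_0$ and with disjoint supports inside $[0,1]^p$. Set
$$R(x,y)=\sum_{u,v}a_{uv}\psi_u(x)\psi_v(y)=\sum_{k\ge0}R_k(x,y),$$
where $R_k$ collects the terms with $u$ at level $k$. At each point at most three terms of $R_k$ contribute. Hence
$$\|\partial^\alpha R_k\|_\infty\le C2^{k(|\alpha|-p/2)}\qquad(|\alpha|\le p+1).$$
In particular, the series converges uniformly. The levels up to $k$ have total rank $O(b^k)$, and the remainder is $O(b^{-k/2})$. This proves statement 2.

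Let $s\le p/2$. The series of derivatives of order at most $r$ converge uniformly, since $r<p/2$. For two points at distance $h$, a derivative of order $r$ changes by at most
$$C\sum_k2^{k(r-p/2)}\min(1,2^kh).$$
If $s<p/2$, this is $O(h^{s-r})$, because $\min(1,t)\le t^{s-r}$. If $s=p/2$ and $p$ is odd, then $s-r=1/2$, and splitting the sum at $2^k=1/h$ gives $O(h^{1/2})$. This proves statement 3.

**Step 4: the obstruction.** By uniform convergence and orthonormality,
$$\int R(x,t)R(t,y)\,dt=0\quad\text{for all }x,y,\qquad\int R(t,t)\,dt=2,$$
where both integrals are over $[0,1]^p$. A CUR approximation is a finite linear combination of functions $(x,y)\mapsto R(x,q)R(i,y)$. By the first identity, its integral over the diagonal is zero. By the second, its error is at least 2. ∎

## B Greedy Selection of Support Items

Here we prove Theorem 3.6. Suppose, for a contradiction, that $\Delta_\tau(S_m)>k^3\varepsilon$. Then $\eta_t>k^3\varepsilon$ for all $t\le m$. We regard each $t\le m$ as an *edge* with *endpoints* $q_t,q_t'$.

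We will find a set of edges and a $k$-dimensional space of functions, each of which is large on many of the cells touched by these edges. No space of dimension $k$ can be spread out this evenly.

**Step 1: a dense set of edges.** For $H\subset\{1,\dots,m\}$ and a cell $v$, let $X_v(H)$ be the set of endpoints of edges of $H$ lying in $v$. Put $B=[-\varepsilon/d,\varepsilon/d]^d$ and
$$K_v(H)=\operatorname{conv}\big(B\cup\pm\varphi(X_v(H))\big),\qquad\Psi(H)=\sum_{v:\,X_v(H)\ne\emptyset}\left(1+\ln\frac{\operatorname{vol}K_v(H)}{\operatorname{vol}B}\right).$$
Since $B\subset K_v(H)\subset[-1,1]^d$, each summand lies in $[1,\Lambda]$. Deleting edges never increases the contribution of a cell.

Fix a nonempty $H$ maximizing $|H|/\Psi(H)^{1+\gamma}$, and write $X_v$, $K_v$, $\Psi$ for the corresponding objects. Let $D=|H|/\Psi$. Comparison with the set of all edges gives $D\ge m/(\Lambda N)^{1+\gamma}\ge8k$. For every $H'\subset H$, maximality gives
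$$|H'|\le D\Psi\cdot\big(\Psi(H')/\Psi\big)^{1+\gamma}\le D\,\Psi(H'). \tag{6}$$

**Step 2: large values are shared within a cell.** Call $g:Q\to\mathbb R$ *admissible* if $g=\sum_tc_tR(i_t,\cdot)$ with $\sum_t|c_t|\le1$. On each cell, an admissible $g$ is within $\varepsilon$ of $\langle\pi,\varphi\rangle$ for some $\pi\in[-1,1]^d$.

**Claim.** *Let $g$ be admissible and $\max_{X_v}|g|\ge a\ge10d\varepsilon$. Then more than $D/2$ edges of $H$ have an endpoint $y\in v$ with $|g(y)|\ge a/(4d)+\varepsilon$.*

*Proof.* Suppose there are at most $D/2$ such edges, and delete them to obtain $H'$. By (6), $\Psi(H')\ge|H'|/D\ge\Psi-\frac12$.

Let $\pi$ represent $g$ on $v$. Let $h$ be the maximum of $\langle\pi,\cdot\rangle$ on $K_v$, attained at $x_0$. Then $h\ge a-\varepsilon$. Every remaining endpoint $y\in v$ satisfies
$$|\langle\pi,\varphi(y)\rangle|\le\frac a{4d}+2\varepsilon\le\frac{a-\varepsilon}{2d}\le\frac h{2d}.$$
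On $B$ we have $|\langle\pi,\cdot\rangle|\le\varepsilon\le h/(2d)$. Hence $K_v(H')$ lies in the slab $|\langle\pi,\cdot\rangle|\le h/(2d)$.

Let $K^+$ be the half of the symmetric body $K_v$ on which $\langle\pi,\cdot\rangle>0$. The set $\frac1{2d}x_0+(1-\frac1{2d})K^+$ and its negative are disjoint subsets of $K_v$ outside the slab. Their total volume is $(1-\frac1{2d})^d\operatorname{vol}K_v\ge\frac12\operatorname{vol}K_v$. So the contribution of $v$ to $\Psi$ drops by at least $\ln2$. This also holds if $v$ loses all its endpoints, since it contributed at least 1. As $\ln2>\frac12$, we have a contradiction. ∎

**Step 3: a space of nearly invariant functions.** We have $|H|\ge D\ge8k$. Call the $2k$ earliest edges $t_1<\dots<t_{2k}$ of $H$ *special*, and define the $2k\times2k$ matrix
$$T_{ju}=\frac{R(i_{t_u},q_{t_j})-R(i_{t_u},q'_{t_j})}{\eta_{t_j}}.$$
By the greedy choice, its diagonal entries are $\pm1$ and all its entries have modulus at most 1. By (3), the entries with $u<j$ have modulus at most $k^{-3}$.

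Let $T_0$ be obtained by setting the latter entries to zero. Then $|\det T_0|=1$ and $\|T_0\|\le2k$. With singular values in decreasing order, this gives $1\le(2k)^k\sigma_k(T_0)^k$, so $\sigma_k(T_0)\ge1/(2k)$. Since $\|T-T_0\|\le2k^{-2}$ and $k\ge8$, we obtain $\sigma_k(T)\ge1/(4k)$. Thus there is a $k$-dimensional subspace $W\subset\mathbb R^{2k}$ on which $\|Tc\|_2\ge\|c\|_2/(4k)$, and therefore
$$\|Tc\|_\infty\ge\|c\|_1/(8k^2).$$

Fix $c\in W$ with $\|c\|_1=1$. Let $g=g_c=\sum_uc_uR(i_{t_u},\cdot)$, and let $A$ be the maximum of $|g|$ over the endpoints of $H$. Along some special edge, $g$ changes by more than $k^3\varepsilon/(8k^2)$. Hence
$$A\ge k\varepsilon/16\ge10d\varepsilon\,(4d)^J. \tag{7}$$
Every nonspecial edge of $H$ is later than all the special ones. By (3), $g$ changes by at most $\tau\le\varepsilon$ along it.

**Step 4: large values spread to many cells.** For $0\le j\le J$, let $V_j$ be the set of cells containing an endpoint of $H$ at which $|g|\ge A(4d)^{-j}$.

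Let $j<J$ and $v\in V_j$. By (7), the Claim applies with $a=A(4d)^{-j}$. It gives at least $D/2-2k\ge D/4$ nonspecial edges that touch $v$ and have $|g|\ge a/(4d)$ at both endpoints. Collect these edges over all $v\in V_j$. Each is counted at most twice, so we obtain a set $H'$ with
$$|H'|\ge D|V_j|/8,\qquad\Psi(H')\le\Lambda|V_{j+1}|.$$
By (6),
$$\frac{|V_j|}{8\Psi}\le\left(\frac{\Lambda|V_{j+1}|}{\Psi}\right)^{1+\gamma}.$$
In terms of $z_j=(8\Lambda)^{1/\gamma}\Lambda|V_j|/\Psi$, this reads $z_{j+1}\ge z_j^{1/(1+\gamma)}$.

We have $z_0\ge1/N$, because $V_0\ne\emptyset$ and $\Psi\le\Lambda N$. Also, $(1+\gamma)^J\ge e^{\gamma J/2}\ge\ln N$. Hence $z_J\ge1/e$, and so
$$|V_J|\ge\Psi\,(8\Lambda)^{-1-1/\gamma}. \tag{8}$$

**Step 5: counting dimensions.** In each cell touched by $H$, choose $Y_v\subset X_v$ such that $\varphi(Y_v)$ is a basis of $\operatorname{span}\varphi(X_v)$ of maximal volume. By Cramer's rule, every vector of $\varphi(X_v)$ is a combination of these at most $d$ vectors with coefficients in $[-1,1]$. The set $Y=\bigcup_vY_v$ does not depend on $c$, and $|Y|\le d\Psi$.

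For $v\in V_J$ and $a=A(4d)^{-J}\ge10d\varepsilon$, this gives
$$\max_{Y_v}|g|\ge\frac{a-\varepsilon}{d}-\varepsilon\ge\frac a{4d}.$$
Using (8) and the definition of $k$, we obtain
$$\sum_{y\in Y}g_c(y)^2\ge|V_J|\,A^2(4d)^{-2J-2}\ge\frac{4d\Psi}{k}A^2\ge\frac{4|Y|}{k}\max_{y\in Y}g_c(y)^2. \tag{9}$$
Since $A>0$, the map $c\mapsto g_c|_Y$ is injective on $W$. Its image is a $k$-dimensional subspace of $\mathbb R^Y$. By homogeneity, the inequality between the first and last terms of (9) holds on the whole subspace.

Let $\Pi$ be the orthogonal projection onto this subspace. It has trace $k$, so $\Pi_{yy}\ge k/|Y|$ for some $y$. The $y$-th column $f$ of $\Pi$ is a nonzero element of the subspace with $\|f\|_2^2=\Pi_{yy}$. Thus
$$f(y)^2=\Pi_{yy}\|f\|_2^2\ge\frac{k}{|Y|}\|f\|_2^2,$$
which contradicts (9). Therefore $\Delta_\tau(S_m)\le k^3\varepsilon$. ∎
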